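# How Much Error Can Restart Sampling Accumulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Restart sampling corrects the errors of a diffusion model by alternating $K$ times between forward noise and a backward ODE pass. Each pass also makes an error of its own, and the original bound on their combined effect grows at least linearly in $K$. We determine the worst-case order of this effect in total variation. Fix the Restart interval and assume that one pass is uniformly $\varepsilon$-accurate. If the data lie in a cube of fixed dimension $k\ge2$ and half-width $R\ge1$ in noise units, the added error is $O(\min\{1,\varepsilon\sqrt K,\varepsilon R^k\})$. For arbitrary compactly supported data, a sum of covering numbers replaces $R^k$, and neither the mixing time nor the ambient dimension enters. For large $R$ and $K$ and small step size, the bound for cubes is attained up to constants, even with the exact score. The example turns the discretization error of Euler's or Heun's method into a ratchet that pushes probability along a space-filling curve.

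## 1 Introduction

Diffusion models generate samples by solving a differential equation from high noise to low noise. The Restart sampler of Xu et al. [1] interrupts this process at a level $t_{\min}$, adds noise to return to $t_{\max}$, and solves the ODE back down. It repeats this cycle $K$ times. Their analysis splits the final error in two. The *contracted error* is inherited from earlier steps and decays like $(1-\lambda)^K$. The *additional sampling error* is created by the cycles themselves. Its bound is linear in $K$ for small $K$ and exponential afterwards. We ask how large this second error can really be.

Two general tools improve on the linear bound. Perturbation theory for Markov chains [3, 4] multiplies the error of one cycle by a mixing time. Recent work bounds the mixing of related noising and denoising chains [6, 7] and studies contraction by restarts in discrete diffusion [8]. But for data of diameter $B$, the mixing time can be exponential in $B^2/t_{\max}^2$, as can the Poincaré constant [5]. The second tool is the chain rule for relative entropy, which Jain and Zhang [9] apply to alternating ODE and noise steps. It gives growth like $\sqrt K$, with no saturation. For error accumulation in reverse diffusion with an imperfect score, see also [10].

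We show that the error saturates at a level set by the *size of the data support*, however slowly the chain mixes. The closest precedent we know is O'Cinneide's theorem [11], sharpened in [12]: relative errors $\varepsilon$ in the transition probabilities of an $n$-state chain move its stationary law by $O(n\varepsilon)$. That theorem does not apply to Restart, whose state space is continuous and whose transition densities have unbounded relative errors. We prove a substitute in which covering numbers of the clean data take the place of $n$.

We then show that this level is reached with no learning error at all. Restart alternates free diffusion with deterministic sliding, like the flashing ratchets of statistical physics [13]. On a suitable asymmetric periodic density, the exact ODE produces no net current, but Euler's and Heun's methods do. Folding this density into a cube gives a matching lower bound.

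This paper makes three contributions. **(1)** We bound the additional sampling error for all compactly supported data and all uniformly accurate passes, with no mixing assumption (Sec 3). **(2)** We prove that both standard solvers create a ratchet current at their own order of accuracy (Sec 4). **(3)** Together, these results give the worst-case total variation error in every fixed dimension $k\ge2$, up to constant factors, for large cubes, large $K$ and small steps.

## 2 Background on Restart and Its Errors

Scale space so that $t_{\max}=1$. Write $\rho=t_{\min}\in(0,1)$ and $\sigma^2=1-\rho^2$. The data law $p_0$ has compact support $\mathcal S\subset\mathbb R^d$ of diameter $B$, and $p_t=p_0*N(0,t^2I)$. The backward ODE is
$$\dot x=-t\nabla\log p_t(x)=\frac{x-D(x,t)}t,$$
where $D$ is the posterior mean of the data. Its solution map $\Phi$ from $t=1$ to $t=\rho$ carries $p_1$ to $p_\rho$. The sampler uses a measurable map $\hat\Phi$ with
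$$\sup_y|\hat\Phi(y)-\Phi(y)|\le\varepsilon.\tag{1}$$
This is the single-pass estimate of [1, Lemma 2]. It includes the score error, the discretization error and the Grönwall factor of one pass. Unlike [1], we require only the clean data to be bounded.

As in [1], the additional error is measured by starting from the true law. Set $\mu_0=p_1$ and $\mu_{i+1}=(\hat\Phi_\#\mu_i)*N(0,\sigma^2I)$, and define
$$\mathrm{TV}_K=\max_{i\le K}TV(\mu_i,p_1),\qquad \mathrm W_K=\max_{i\le K}W_1(\hat\Phi_\#\mu_i,p_\rho).$$

## 3 Explaining why the error saturates

Let $N(r)$ be the least number of balls of radius $r$ that cover $\mathcal S$. Put
$$\mathcal N=\sum_{j=0}^{J}2^jN(2^j),\qquad J=\lceil\log_2(1+B)\rceil .$$
If $\mathcal S$ lies in a $k$-dimensional cube of half-width $R\ge1$ and $k\ge2$, then $\mathcal N=O_k(R^k)$.

**Theorem 1 (Informal).** *Under (1), with constants depending only on $\rho$,*
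$$\mathrm{TV}_K\lesssim\varepsilon\min\{\sqrt K,\mathcal N\},\qquad \mathrm W_K\lesssim\varepsilon+B\cdot\mathrm{TV}_K .$$

*Proof sketch.* The stationary bias is controlled by how much the solution $w$ of a Poisson equation changes under a shift of size $\varepsilon$. Slow mixing makes $w$ enormous. However, stationarity bounds the expected overshoot of $w$ across any single level in one cycle. We show that a weighted family of levels, of total weight $O(\mathcal N)$, accounts for the whole effect of the shift. ∎

The formal statement and proof are in Appendix A.1. For two point masses at distance $B\ge1$, Restart needs exponentially many cycles in $B^2$ to mix. Yet its stationary bias under (1) is only $O(\varepsilon B)$.

## 4 Attaining the bound with a ratchet

We describe the example in Sec 4.1 and state its guarantee in Sec 4.2. Here the score is exact, and $\hat\Phi$ is Euler's method (order $q=1$) or Heun's method ($q=2$). The time grid is the image of $\{0,\delta,2\delta,\dots,1\}$ under a fixed smooth diffeomorphism onto $[\rho,1]$. This covers the uniform grid and the EDM grid [2] used in [1].

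### 4.1 Method

Let $\mathcal P_k(R)$ be the class of densities on $[-R,R]^k$ whose logarithm is $\sqrt k$-Lipschitz there. We construct a member of this class in three steps.

1. Take the curve of Lemma 5 at some level $j$, dilate it by a large factor $\ell$, and parametrize it by arclength. We choose $j,\ell$ so that this gives $\Gamma:[0,n]\to[0,R/2]^k$. It is a Peano curve with gaps at every scale, in the manner of Osgood (see [14]).
2. Draw $S\in[0,n]$ with density proportional to $1+\theta$, where $\theta$ is the periodic ripple of Lemma 4.
3. Given $S$, draw the data point $V\in[-R,R]^k$ with density proportional to $e^{-\|v-\Gamma(S)\|_1}$.

The ripple creates the current. The gaps keep it from leaking between distant parts of the curve. The last step makes the Lipschitz constant of the score independent of $R$.

### 4.2 Analysis

**Theorem 2 (Informal).** *Fix $k\ge2$, the interval, the grid map and the solver. For large $R$ and $K$ and small $\delta$,*
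$$\sup_{p_0\in\mathcal P_k(R)}\mathrm{TV}_K\asymp\min\{1,\ \delta^q\sqrt K,\ \delta^qR^k\}.$$
*If also $K\ge R^2$ and $\delta^qR\le1$, the supremum of $\mathrm W_K$ has order $R$ times this quantity.*

*Proof sketch.* One pass has error $O(\delta^q)$ on this class, so Theorem 1 gives the upper bound. In the example, each cycle advances the mean position along the curve by order $\delta^q$. This continues for order $n^2$ cycles, until the ends of the curve are felt. The total displacement is then a fraction $\delta^qn$ of its length, and $n$ can be of order $R^k$. ∎

The formal version is in Appendix A.1. The example embeds in any ambient dimension $d\ge k$, since both solvers are exact on the extra coordinates.

### 4.3 Practical considerations

**Can $K$ be too large?** From any initial law, Restart increases the total variation error by at most $O(\varepsilon\mathcal N)$. Its limiting error is also $O(\varepsilon\mathcal N)$. Overshooting the best $K$ is therefore harmless when this quantity is small.

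**How many solver steps?** On $\mathcal P_k(R)$, a single pass reaches a fixed accuracy with a number of steps independent of $R$. To keep a small fixed error for all $K$, Euler's method needs order $R^k$ steps per pass and Heun's method needs order $R^{k/2}$. These numbers also suffice. They are worst-case statements, and we make no empirical claim about image data.

## 5 Conclusion and future direction

In fixed dimension $k\ge2$, the worst-case total variation error added by Restart grows like $\sqrt K$. It saturates at the error of one pass times the volume of the data cube in noise units, capped at one. Discretization alone attains this rate.

Our upper bound assumes uniform accuracy, and we do not treat mean-square score error. We also do not track how the constants of the lower bound depend on $k$. The sharp order for $k=1$, and that of $\mathrm W_K$ for $K<R^2$, remain open.

## References

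[1] Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu, T. Jaakkola. Restart sampling for improving generative processes. NeurIPS, 2023.

[2] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

[3] A. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. J. Appl. Probab., 2005.

[4] D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. Bernoulli, 2018.

[5] H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.

[6] H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631.

[7] S. Oberdörster. Local geometric mixing via Dobrushin contraction with applications to diffusion path Monte Carlo and the proximal sampler. arXiv:2609.28338.

[8] W. Yuan, S. Jeong, A. Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582.

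[9] N. Jain, T. Zhang. A sharp KL-convergence analysis for diffusion models under minimal assumptions. 2026.

[10] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.

[11] C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math., 1993.

[12] E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. SIAM J. Matrix Anal. Appl., 2015.

[13] P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep., 2002.

[14] H. Sagan. *Space-Filling Curves*. Springer, 1994.

[15] A. Eberle, M. Majka. Quantitative contraction rates for Markov chains on general state spaces. Electron. J. Probab., 2019.

[16] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[17] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

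[18] E. Hairer, S. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

[19] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys., 1986.

[20] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. Ann. Probab., 1999.

# Appendix

## A Proofs of Main Theoretical Results

Let $V\sim p_0$, $X=V+\rho Z$ and $Y=X+\sigma Z'$, where $Z,Z'$ are independent standard Gaussian vectors. Let $\xi$ be another independent one. Write $Gw(x)=\mathbb Ew(x+\sigma\xi)$, so that one cycle has transition operator $\hat Pw=(Gw)\circ\hat\Phi$. The standard Gaussian tail function is $Q$.

Integrating $\frac d{dt}(x/t)=-D/t^2$ gives
$$\Phi(y)=\rho y+(1-\rho)m(y),\qquad m(y)\in\operatorname{conv}\mathcal S.\tag{2}$$

For the upper bound, constants $c,C$ depend only on $\rho$. For Theorem 4 and its lemmas, they may also depend on $k$, the solver and the grid map.

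### A.1 Main Result

**Theorem 3 (Formal version of Theorem 1).** *Assume (1) with $\varepsilon\le1$. From every initial law, the chain converges in total variation to a law $\mu_\infty$, and*
$$TV(\mu_\infty,p_1)\le C\varepsilon\mathcal N,$$
$$\mathrm{TV}_K\le\min\Big\{\frac{\varepsilon\sqrt K}{2\sigma},\ 2\,TV(\mu_\infty,p_1)\Big\},\qquad \mathrm W_K\le\frac{\varepsilon}{1-\rho}+2B\,\mathrm{TV}_K .$$

*Proof.* Convergence is part of Lemma 1. For the first bound we may assume that $\varepsilon\mathcal N$ is small, and in particular that $\varepsilon\le1/(1+B)$.

Let $f$ be an indicator function. Let $w$ be the solution of $w-\hat Pw=f-\mu_\infty f$ given by Lemma 1, and put $u=Gw$. Define
$$\Omega=\mathbb E|u(\hat\Phi Y)-u(\Phi Y)|<\infty,\qquad \Lambda(a)=\mathbb E(w(Y)-a)_+-\mathbb E(u(X)-a)_+ .$$
The variables $\Phi Y$ and $X$ have the same law, and $|w-u\circ\hat\Phi|\le1$. Hence $\Lambda(a)\le1+\Omega$ for every $a$. Lemma 2 now gives
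$$\Omega\le C\varepsilon\big(1+\mathcal N(1+\Omega)\big),$$
so $\Omega\le C\varepsilon\mathcal N$. Since $\mathbb Ew(Y)=\mathbb Eu(\Phi Y)$, averaging the Poisson equation gives $|p_1f-\mu_\infty f|\le\Omega$. This proves the first bound.

Markov kernels contract total variation, so $TV(\mu_i,\mu_\infty)\le TV(p_1,\mu_\infty)$. This gives $\mathrm{TV}_K\le2\,TV(\mu_\infty,p_1)$. Each cycle adds at most $\varepsilon^2/(2\sigma^2)$ to the relative entropy between the perturbed and exact paths. Pinsker's inequality gives the $\sqrt K$ bound.

Finally, let $F$ be 1-Lipschitz. By (2), $F\circ\Phi$ is within $(1-\rho)B$ of a $\rho$-Lipschitz function. Adding noise does not increase $W_1$, so $e_i=W_1(\hat\Phi_\#\mu_i,p_\rho)$ satisfies
$$e_i\le\varepsilon+2(1-\rho)B\,TV(\mu_i,p_1)+\rho e_{i-1},\qquad e_{-1}=0.$$
Summing the geometric series completes the proof. ∎

**Theorem 4 (Formal version of Theorem 2).** *Fix $k\ge2$ and the setting of Sec 4. There are $c,C>0$ such that the following hold whenever $R,K,1/\delta\ge C$.*

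*(a) Every $p_0\in\mathcal P_k(R)$ satisfies (1) with $\varepsilon=C\delta^q$ and has $\mathcal N\le CR^k$.*

*(b) With $n_*=\min\{\sqrt K,R^k,\delta^{-q}\}$, some $p_0\in\mathcal P_k(R)$ has*
$$\mathrm{TV}_K\ge c\,\delta^qn_*,\qquad \mathrm W_K\ge c\,\delta^qn_*\min\{R,n_*\}.$$

*Consequently, $\sup_{\mathcal P_k(R)}TV(\mu_\infty,p_1)\asymp\min\{1,\delta^qR^k\}$.*

*Proof.* Part (a) follows from Lemma 3 and a covering of the cube. The final assertion follows from (a), (b) and Theorem 3. We prove (b).

*Parameters.* Fix a small constant $\eta$, and then a large $\ell_0=\ell_0(\eta)$. Let $r_j$ and $n_j$ be the side and the length in Lemma 5. Put
$$\ell=\frac{\min\{R,n_*\}}{2\cdot3^k\,r_j},\qquad n=\ell n_j,$$
with $j\ge1$ the largest level for which $\ell\ge\ell_0$ and $n\le n_*$. The level $j=1$ qualifies. One of the two conditions fails at $j+1$, and either failure gives $n\ge c_\eta n_*$.

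Take the data of Sec 4.1. Its density is a mixture of members of $\mathcal P_k(R)$, so it belongs to that class. Set $K'=\lfloor\eta^4n^2\rfloor\le K$. Then $\delta^q\sqrt{K'}\le\eta^2$.

*An energy estimate.* Define
$$Y'=\Phi Y+\sigma\xi,\qquad e=\frac{\hat\Phi Y-\Phi Y}{\sigma},\qquad L=\exp\big(\langle e,\xi\rangle-|e|^2/2\big).\tag{3}$$
The densities $h_i=d\mu_i/dp_1$ satisfy $h_{i+1}(Y')=\mathbb E[h_i(Y)L\mid Y']$. Also $\mathbb E[L^2\mid Y]\le1+C\delta^{2q}$. Thus
$$\|h_i-1\|_2\le C\delta^q\sqrt{K'}\qquad(i\le K').\tag{4}$$
By Pythagoras' theorem,
$$\|h_i(Y)L-h_{i+1}(Y')\|_2^2\le\|h_i\|_2^2-\|h_{i+1}\|_2^2+C\delta^{2q}.$$
Moreover $\|h_i(Y)(L-1)\|_2\le C\delta^q$. Put $\mathcal E(h)=\mathbb E\operatorname{Var}(h(Y)\mid X)$. The pairs $(\Phi Y,Y')$ and $(X,Y)$ have the same law, so $\mathcal E(h_{i+1})\le\|h_{i+1}(Y')-h_i(Y)\|_2^2$. Summing gives
$$\sum_{i\le K'}\mathcal E(h_i)\le CK'\delta^{2q}.\tag{5}$$

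*The current.* Let $\chi$ and $\Delta=\chi(Y')-\chi(Y)$ be as in Lemma 6. Since $\mathbb E\Delta=0$,
$$\mu_{i+1}\chi-\mu_i\chi=\mathbb E[(L-1)\Delta]+\mathbb E[(h_i(Y)-1)(L-1)\Delta]+\mathbb E[(h_i(Y)-1)\Delta].$$
By Lemma 6, the first term is at least $(\beta-\eta)\delta^q$. By (4) and Hölder's inequality, the second is at most $C\eta^2\delta^q$ in absolute value. By (4) and Lemma 6, the third is at most $C\eta\sqrt{\mathcal E(h_i)}+C\eta\delta^q$ in absolute value. These constants do not depend on $\eta$. Summing and using (5), we obtain for small $\eta$
$$\frac{\mu_{K'}\chi-p_1\chi}{n}\ge(\beta-C\eta)\frac{K'\delta^q}n\ge\frac\beta4\eta^4n\delta^q .$$

*A Lipschitz test function.* Take $F$ from Lemma 5(b) with $\zeta=\eta^3$, and dilate it by $\ell$. For large $\ell_0$ we have $\|F(Y)-\chi(Y)/n\|_2\le C\eta^3$. By (4), replacing $\chi/n$ with $F$ costs at most $C\eta^5n\delta^q$. Hence
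$$\mu_{K'}F-p_1F\ge c\,n\delta^q .$$
The function $F$ takes values in $[0,1]$ and has Lipschitz constant $C/\min\{R,n_*\}$. Since $\mathrm W_K\ge W_1(\mu_{K'},p_1)$, both bounds follow. ∎

### A.2 The Poisson equation

The next lemma uses a standard coupling argument (compare [15]). Its exponentially large constant serves only to cut off a Gaussian tail.

**Lemma 1.** *Under the assumptions of Theorem 3, the chain converges in total variation to a unique stationary law $\mu_\infty$. For each indicator $f$, the equation $w-\hat Pw=f-\mu_\infty f$ has a solution with*
$$|w(y)-w(y')|\le A+|y-y'|,\qquad\log A\le C(1+B)^2.\tag{6}$$

*Proof.* Let $r=|y-y'|>0$. By (1) and (2), the distance $r'=|\hat\Phi y-\hat\Phi y'|$ is at most $\rho r+B+2$. Generate the two noises by mirror-coupled Brownian motions that merge on meeting. The expected final distance is $r'$, and the meeting probability is $2Q(r'/2\sigma)$.

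Set
$$r_0=\frac{2(B+2)}{1-\rho},\qquad A=\frac{r_0}{Q(r_0/2\sigma)},\qquad \mathsf d(y,y')=(A+|y-y'|)\mathbf 1_{y\ne y'}.$$
After one cycle, the expectation of $\mathsf d$ is at most $A+(1+\rho)r/2$ if $r\ge r_0$. It is at most $A-r_0$ if $r<r_0$. So it decreases by at least $1$, and also by a fixed factor.

The multiplicative decrease shows that $\hat P^i(y,\cdot)$ is geometrically Cauchy in total variation, with a limit independent of $y$. The additive decrease bounds the expected meeting time by $A+r$. Therefore $w=\sum_{i\ge0}(\hat P^if-\mu_\infty f)$ has the required properties. ∎

### A.3 A level-crossing inequality

The quantity $\Lambda(a)$ is a one-step analogue of the local time in Tanaka's formula. We use two forms of Gaussian hypercontractivity [16, 17]. If $\mathcal U$ and $\mathcal V$ are events determined respectively by two $\rho$-correlated standard Gaussian vectors, then
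$$(\mathbb P\,\mathcal U\cdot\mathbb P\,\mathcal V)^{1/(1-\rho)}\le\mathbb P(\mathcal U\cap\mathcal V)\le(\mathbb P\,\mathcal U\cdot\mathbb P\,\mathcal V)^{1/(1+\rho)}.\tag{7}$$

**Lemma 2.** *Let $w$ satisfy (6), let $u=Gw$, and define $\Lambda$ as in the proof of Theorem 3. If $\varepsilon\le1/(1+B)$, then*
$$\mathbb E\sup_{|e|\le\varepsilon}|u(X+e)-u(X)|\le C\varepsilon\Big(1+\mathcal N\sup_a\Lambda(a)\Big).$$

*Proof.* A subscript $v$ denotes conditioning on $V=v$. Under this conditioning, $Z$ and $Y-v$ are $\rho$-correlated standard Gaussians. Put
$$g_v(s)=\mathbb P_v(w(Y)>s),\qquad z_v(s)=Q^{-1}(g_v(s)).$$
The function $z_v(s)$ is nondecreasing in $s$. By the Neyman–Pearson lemma, it is 1-Lipschitz in $v$. Let $M$ be a large integer depending only on $\rho$, and put $z_*=2^{J+1}M$. Then $\varepsilon z_*\le4M$.

*Step 1: the effect of a shift.* Let $\zeta$ be the component of $\xi$ along $e$. The likelihood ratio of the shifted Gaussian differs from $1$ by at most $C\varepsilon(1+|\zeta|)e^{\varepsilon|\zeta|/\sigma}$. Splitting at $|\zeta|=z\in[1,z_*]$ gives, for every Borel set $E$,
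$$|G\mathbf 1_E(x+e)-G\mathbf 1_E(x)|\le C\varepsilon z\big(G\mathbf 1_E(x)+Q(z)\big).$$
Cauchy–Schwarz gives the alternative bound $C\varepsilon\sqrt{G\mathbf 1_E(x)}$.

Apply these bounds to whichever of $\{w>s\}$ and its complement is less likely under $\mathbb P_v$. Take $z=\max\{1,|z_v(s)|\}$ and integrate in $s$. This yields
$$\mathbb E_v\sup_e|u(X+e)-u(X)|\le C\varepsilon\int_{|z_v|<z_*}(1+|z_v|)Q(|z_v|)\,ds+C\varepsilon\int_{|z_v|\ge z_*}\sqrt{Q(|z_v|)}\,ds.\tag{8}$$
By (6), $w$ is within $A$ of the 1-Lipschitz function $\inf_{y'}(w(y')+|\cdot-y'|)$. Gaussian concentration therefore bounds the last integral by $2A\sqrt{Q(z_*)}+C$. This is at most $C$ when $M$ is large.

*Step 2: one level controls an interval.* For a level $a$, let $\mathcal U=\{u(X)>a\}$. Since $\mathbb E_v(u(X)-a)_+=\mathbb E_v[(w(Y)-a)\mathbf 1_{\mathcal U}]$,
$$\Lambda_v(a)=\int_a^\infty\mathbb P_v(\mathcal U^c,\ w(Y)>s)\,ds+\int_{-\infty}^a\mathbb P_v(\mathcal U,\ w(Y)\le s)\,ds\ \ge0.\tag{9}$$

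Suppose first that $|z_v|\le M+2$ on an interval $I$, and let $a$ be its midpoint. One of $\mathcal U,\mathcal U^c$ has probability at least $1/2$. The lower bound in (7) then gives
$$|I|\le C\Lambda_v(a).\tag{10}$$

Suppose next that $0<g_-\le g_v\le g_+$ on $I$, where $16g_+^2\le g_-^{1+\rho}$. Let $a=\inf I+|I|g_-/(2g_+)$. We claim that
$$\int_Ig_v\le4\Lambda_v(a).\tag{11}$$
If $\mathbb P_v\,\mathcal U\ge4g_+^2/g_-$, the second integral in (9) is at least
$$\frac{|I|g_-}{2g_+}\big(\mathbb P_v\,\mathcal U-g_+\big)\ge|I|g_+,$$
which suffices. Otherwise $\mathbb P_v\,\mathcal U\le g_v(s)^\rho/4$ on $I$. The upper bound in (7) then gives $\mathbb P_v(\mathcal U,\ w(Y)>s)\le g_v(s)/2$. The part of $I$ below $a$ contributes at most $|I|g_-/2$ to $\int_Ig_v$, which is at most half of that integral. So the first integral in (9) proves (11).

*Step 3: levels shared by nearby data points.* For $0\le j\le J$, let $\mathcal C_j$ be the centers of an optimal cover of $\mathcal S$ at radius $2^j$. For $x\in\mathcal C_j$ and integers $M-1\le i\le2M$, consider the interval
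$$I=\{s:\ i2^j\le z_x(s)<(i+1)2^j\}.$$
If $|v-x|\le2^j$, then on $I$ the function $g_v$ lies between $g_-=Q((i+2)2^j)$ and $g_+=Q((i-1)2^j)$. Because $\rho<1$ and $\log Q(z)\sim-z^2/2$, we have $16g_+^2\le g_-^{1+\rho}$ for large $M$. Thus (11) holds at a level that does not depend on $v$. Give this level weight $2^j$.

For such $v$, these intervals cover $\{s:M2^j\le z_v(s)<M2^{j+1}\}$. Treat negative values of $z_v$ symmetrically, exchanging the two integrals in (9). To cover $|z_v|<M$, apply (10) to $\{s:|z_x(s)|\le M+1\}$ for $x\in\mathcal C_0$, with weight $1$.

We obtain levels $a$ and weights $m_a$, all independent of $v$, with $\sum m_a\le C\mathcal N$. For every $v\in\mathcal S$, the first integral in (8) is at most $C\sum m_a\Lambda_v(a)$. Averaging over $v$ proves the lemma. ∎

### A.4 Discretization bound for one pass

**Lemma 3.** *Let $p_0\in\mathcal P_k(R)$, and let $y^*$ be the projection of $y$ onto the cube. Then $|D(y,t)-y^*|\le C$ for $t\in[\rho,1]$, and $\sup|\hat\Phi-\Phi|\le C\delta^q$.*

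*Proof.* Move the origin to $y^*$ and put $\phi(v)=|v|^2-2\langle y,v\rangle$. This function is convex and vanishes at $0$. On the cube, it dominates both $|v|^2$ and $2|\langle y,v\rangle|$.

The posterior is proportional to $p_0e^{-\phi/2t^2}$, and $|\log p_0(v)-\log p_0(0)|\le\phi(v)/8t^2+2k$. The posterior mean of $e^{\phi/8t^2}$ is therefore at most
$$e^{4k}\,\frac{\int e^{-\phi/4t^2}}{\int e^{-\phi/t^2}}\le e^{4k}4^k.$$
Here the integrals are over the cube, and we used $\phi(v/4)\le\phi(v)/4$. It follows that $D-y^*$ and $\nabla D=\operatorname{Cov}(V\mid y)/t^2$ are bounded.

Along a trajectory through $y$, the posterior log-weight is $\langle x_t,v\rangle/t^2-|v|^2/2t^2$. Its time derivative is $O(1+\phi)$, so the total derivative $\dot D$ is bounded. Hence $\ddot x=-\dot D/t$ is bounded. The second derivative of the log-weight is then also $O(1+\phi)$, so $\dddot x$ is bounded.

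The local errors of both solvers are thus $O(\delta^{q+1})$, uniformly in $y$. The drift is Lipschitz, and Grönwall's inequality finishes the proof. ∎

### A.5 A ratchet on the line

We use the standard expansion of the global error [18, Sec. II.8]. For a smooth drift $f$ and local step size $\kappa(t)\delta$,
$$\hat\Phi-\Phi=\delta^q\Psi+O(\delta^{q+1}),\qquad\Psi=\int\kappa^q\,\mathcal J\,e_q\,dt,\tag{12}$$
where $\mathcal J$ is the derivative of the remaining exact flow, and
$$e_1=-\tfrac12\ddot x,\qquad e_2=\tfrac1{12}\dddot x-\tfrac14f'\ddot x .$$
Here dots denote derivatives in the direction of integration. The expansion is locally uniform over drifts with locally uniformly bounded derivatives.

In this subsection, $\langle\cdot\rangle$ denotes the average over a period.

**Lemma 4.** *There is a mean-zero trigonometric polynomial $\theta$ with $|\theta|\le1/2$ that has the following property. Let $p_t=(1+\theta)*\frac12e^{-|\cdot|}*N(0,t^2)$ on $\mathbb R$. Then there is a smooth function $H$, with $H(y)-y$ periodic, such that*
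$$H=(GH)\circ\Phi,\qquad\beta:=\big\langle p_1\,\Psi\cdot(GH)'\circ\Phi\big\rangle>0 .$$

*Proof.* Modulo the period, the exact chain is uniformly ergodic with stationary density proportional to $p_1$. Since $\langle p_t(\log p_t)'\rangle=0$, we have $\langle p_1(\Phi-\mathrm{id})\rangle=0$. The Poisson equation for $H-\mathrm{id}$ is therefore solvable. Modulo constants, its solution depends smoothly on the coefficients of $\theta$.

For any $\omega$ and all sufficiently small $\alpha$, an admissible $\theta$ gives
$$p_\rho=1+\alpha(\cos\omega x+\sin2\omega x).$$
Reflecting $\theta$ reverses the sign of $\beta$. So it suffices to find $\omega$ for which the coefficient of $\alpha^3$ in $\beta$ is nonzero. We let $\omega\to\infty$.

Rescale $x$ by $\omega$, and put $\tau=\omega^2(t^2-\rho^2)/2\in[0,T]$. The density becomes
$$p=1+\alpha\psi_\tau,\qquad\psi_\tau=a\cos x+b\sin2x,\qquad a=e^{-\tau},\quad b=e^{-4\tau}.$$
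In decreasing $\tau$, the drift is $f=p'/p$, and $\ddot x=-g$ with $g=f''+ff'$.

The function $U=GH$ satisfies $U=G(U\circ\Phi)$, and $G$ multiplies each nonconstant harmonic by at most $e^{-T}$. By induction, each Taylor coefficient in $\alpha$ of $U'-1$ is $O(e^{-T})$.

Converting (12) from $t$ to $\tau$ produces the factor $(\omega^2t\kappa)^q$, together with terms smaller by a factor $\omega^{-2}$. The Taylor coefficients of the remaining integrands are $O(e^{-\tau})$. Put $W=p\mathcal J$. By dominated convergence, the cubic coefficient of $\beta/(\omega^2\rho\kappa(\rho))^q$ tends to that of
$$I_1=\frac12\int_0^\infty\langle Wg\rangle\,d\tau\quad\text{(Euler)},\qquad I_2=\frac16\int_0^\infty\langle Wf'g\rangle\,d\tau\quad\text{(Heun)}.$$
For $I_2$ we integrated $\mathcal J\dddot x$ by parts, using $\dot{\mathcal J}=-f'\mathcal J$. The boundary term vanishes because $pg=(pf')'$.

Let $P_\tau$ be the mean-zero primitive of $\psi_\tau$. The flow conserves $x+\alpha P_\tau(x)$, so
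$$\mathcal J=1+\alpha(\psi_\tau-\psi_0)-\alpha^2\big(\psi_0(P_\tau-P_0)\big)'+O(\alpha^3).$$
Only frequencies 1 and 2 contribute to the cubic averages. Their coefficients are as follows.

| | order $\alpha$ | order $\alpha^2$ |
|---|---|---|
| $f'$ | $-a\cos x-4b\sin2x$ | $\frac12ab\sin x+a^2\cos2x$ |
| $g$ | $a\sin x-8b\cos2x$ | $\frac32ab\cos x-\frac32a^2\sin2x$ |
| $W-1$ | $(2a-1)\cos x+(2b-1)\sin2x$ | $(ab-\frac34b-\frac14)\sin x+\frac12(a-1)(a-2)\cos2x$ |

Multiplying out and using $\langle g\rangle=0$ gives
$$[\alpha^3]\langle Wg\rangle=-\tfrac32a^2b+\tfrac{39}8ab+\tfrac34a^2-\tfrac18a-4b,\qquad[\alpha^3]\langle Wf'g\rangle=\tfrac14a^2-ab.$$
The integrals over $\tau$ are $-1/40$ and $-3/40$. Hence $I_1$ and $I_2$ both have cubic coefficient $-1/80\ne0$. ∎

### A.6 Folding the ratchet into a cube

**Lemma 5.** *For each $j\ge1$ there is a unit-speed lattice path $\gamma:[0,n_j]\to[0,r_j]^k$, with $r_j=2(3^j-2^j)$ and $n_j\asymp3^{kj}$, that has the following properties.*

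*(a) If $\|\gamma(s)-\gamma(s')\|_\infty=r$, then $|s-s'|\le C(1+r)^{2k}$. If $r<1/4$, then $|s-s'|\le2r$.*

*(b) For each $\zeta>0$ there is a $(C_\zeta/r_j)$-Lipschitz function $F:\mathbb R^k\to[0,1]$ such that $F(\gamma(s))-s/n_j$ has root mean square at most $\zeta$.*

*Proof.* The level-0 path is a point. Each path joins two opposite corners of its cube. To pass from level $j$ to $j+1$, place $3^k$ copies in a grid indexed by $\{0,1,2\}^k$, with gaps $2^j$. Reflect the copy $(i_1,\dots,i_k)$ in coordinate $l$ when $\sum_{m\ne l}i_m$ is odd. Visit the copies in reflected ternary Gray code order.

Each exit corner then faces the next entry corner. Join them by a straight connector across the gap. This gives
$$r_{j+1}=3r_j+2^{j+1},\qquad n_{j+1}=3^kn_j+(3^k-1)2^j.$$

(a) Let $i\ge0$ be least with $2^i>4r$. We may assume $i\le j$. Distinct level-$i$ cubes are at least $2^i$ apart. If both points are within arclength $r$ of level-$i$ cubes, those cubes coincide, and $|s-s'|\le n_i+2r$.

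Otherwise one point lies on a connector of length at least $2^i$, more than $r$ from its ends. The other point must then lie on a parallel connector across the same coordinate gap. Distinct such connectors are at least $2^i$ apart, so the two coincide and $|s-s'|=r$. Both claims follow, since $n_0=0$ and $n_i\le C4^{ki}$.

(b) Fix a large $m$. The paths with $j<3m$ are finitely many simple polygonal curves, on which $s$ is a Lipschitz function of position.

For $j\ge3m$, take each level-$(j-m)$ cube and discard its outer layer of level-$(j-2m)$ subcubes. On the remaining subcubes, let $F$ be the value of $s/n_j$ at which the path enters the larger cube. These regions are at least $c3^{-2m}r_j$ apart, so $F$ has a suitable Lipschitz extension. They carry all but a fraction $O(3^{-m})$ of the length, and the error on them is at most $3^{-km}$. ∎

The last lemma transfers the harmonic coordinate $H$ to the folded curve. Controlling the defect by a Dirichlet form follows the corrector method of homogenization (compare [19]).

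**Lemma 6.** *Take the data of Sec 4.1 and the variables in (3). Let $\pi(y)$ be the parameter of a nearest point of $\Gamma$ to $y$. Put $\chi=H\circ\pi$ and $\Delta=\chi(Y')-\chi(Y)$. Then $\|\chi(Y)-S\|_4+\|\Delta\|_4\le C$.*

*Moreover, let $\eta\in(0,1)$, and let $\ell$ and $1/\delta$ be large enough in terms of $\eta$. Then, for all $h\in L^2(p_1)$,*
$$\mathbb E[(L-1)\Delta]\ge(\beta-\eta)\delta^q,\qquad|\mathbb E[h(Y)\Delta]|\le C\eta\sqrt{\mathcal E(h)}+\frac{C\|h\|_2}{\eta n}.$$
*All constants and thresholds are independent of $j$ and $R$.*

*Proof. Step 1: moments.* Given $S$, all moments of $|Y-\Gamma(S)|$ are bounded. Lemma 3 and Grönwall's inequality give $|\Phi y-y|\le C(1+|y-y^*|)$, so the same holds for $Y'$. Lemma 5(a) gives, uniformly in $\ell\ge1$,
$$|\chi(y)-S|\le C(1+|y-\Gamma(S)|)^{2k}.$$
Thus all conditional moments of $\chi(Y)-S$ and $\chi(Y')-S$ are bounded.

*Step 2: comparison with a straight line.* Below, $o(1)$ refers to $\ell\to\infty$ and $\delta\to0$, uniformly in $j$ and $R$. Call $s$ *good* if its distance from $\ell\mathbb Z$ is at least $\sqrt\ell$. Then $S$ is good with probability $1-o(1)$. By Lemma 5(a), the part of the curve within distance $\sqrt\ell/2$ of a good point is a single segment.

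Choose coordinates in which this segment is $s\mapsto(s,0,\dots,0)$. Define the *straight model* by extending it to the whole axis and removing the restriction to the cube. Its density is the periodic density of Lemma 4 times Laplace densities. Its flow and its solver therefore act coordinatewise.

The length of $\Gamma$ in any ball of radius $r$ is at most $C(1+r)^{2k}$. Hence $np_0$ is uniformly bounded, and it differs from the model density by $o(1)$ within bounded distance of a good point. After Gaussian smoothing, the same holds for all derivatives. By (12), the maps $\Phi$ and $\delta^{-q}(\hat\Phi-\Phi)$ are then locally within $o(1)$ of the model's $\Phi$ and $\Psi$.

Couple the two systems using the same $S$, the same Gaussian noises, and a maximal coupling of $V$. Given a good $S$, the variable $\chi(Y)$ equals its model counterpart with probability $1-o(1)$. The variable $\chi(Y')$ differs from its counterpart by $o(1)$ in probability. By Step 1, both differences tend to zero in every moment. This has three consequences.

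First, $H=(GH)\circ\Phi$ in the model, so
$$\|\mathbb E[\Delta\mid Y]\|_2=o(1).\tag{13}$$

Second, $L-1=\langle e,\xi\rangle+O(\delta^{2q})$ in $L^2$. Gaussian integration by parts and averaging $S$ over periods give $\mathbb E[(L-1)\Delta]=(\beta+o(1))\delta^q$. This is the first claimed inequality.

Third, define
$$\Theta(a)=n\,\mathbb E\big[(\chi(Y')-a)_+\mathbf 1_{\chi(Y)\le a}+(a-\chi(Y'))_+\mathbf 1_{\chi(Y)>a}\big].$$
Given $S$, the expectation is at most $C(1+|a-S|)^{-2}$, so $\Theta\le C$. The integrand is 1-Lipschitz in $\chi(Y')$. Thus, for $a$ at distance at least $2\sqrt\ell$ from $\ell\mathbb Z$, the value $\Theta(a)$ is within $o(1)$ of its model counterpart $\Theta_0(a)$. The latter is defined by integrating over $S\in\mathbb R$ with weight $1+\theta$.

In the model, this measure is stationary and $H$ is a martingale. Taylor's formula then gives $\int\varphi''\Theta_0=0$ for every smooth compactly supported $\varphi$. So $\Theta_0$ is affine almost everywhere. Being periodic, it is constant. We conclude that
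$$\frac1n\int_0^n(\Theta-\Theta_0)^2=o(1).\tag{14}$$

*Step 3: reduction to a function of arclength.* Put $\bar h(s)=\mathbb E[h(Y)\mid S=s]$, extended by constants outside $[0,n]$. Given $V$, the maximal correlation of $X$ and $Y$ is $\rho$. Hence
$$\mathbb E\operatorname{Var}(h(Y)\mid V)\le\mathcal E(h)/\sigma^2.$$
Gaussian integration by parts also gives $|\nabla_v\mathbb E_vh(Y)|^2\le\operatorname{Var}_vh(Y)$.

Given $S$, the law of $V$ is a product of one-dimensional log-concave laws with bounded variances. Each has Poincaré constant at most 12 times its variance [20]. Combining these facts gives $\mathbb E\operatorname{Var}(h(Y)\mid S)\le C\mathcal E(h)$.

The conditional law of $V$ has Fisher information at most $1$ in the parameter $s$. So $\bar h'(s)^2\le\operatorname{Var}(h(Y)\mid S=s)$. Therefore
$$\frac1n\int\bar h'^2\le C\mathcal E(h),\qquad\|h(Y)-\bar h(\chi(Y))\|_2^2\le C\mathcal E(h).\tag{15}$$
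The second bound uses Step 1 and the inequality
$$|\bar h(\chi)-\bar h(S)|^2\le|\chi-S|\int\bar h'(a)^2\,\mathbf 1_{|a-S|\le|\chi-S|}\,da.$$
By (13) and (15), replacing $h(Y)$ with $\bar h(\chi(Y))$ changes $\mathbb E[h(Y)\Delta]$ by $o(1)\sqrt{\mathcal E(h)}$.

*Step 4: only the ends contribute.* Apply Taylor's formula to a primitive of $\bar h$. Since $Y$ and $Y'$ have the same law, (14) and (15) give
$$\mathbb E[\bar h(\chi(Y))\Delta]=-\frac1n\int_0^n\bar h'\,\Theta=-\frac{\Theta_0}n\big(\bar h(n)-\bar h(0)\big)+o(1)\sqrt{\mathcal E(h)}.$$
Compare each endpoint value of $\bar h$ with its average over the adjacent interval of length $\eta^2n$. Cauchy–Schwarz and (15) give
$$|\bar h(0)|+|\bar h(n)|\le\frac{C\|h\|_2}\eta+C\eta n\sqrt{\mathcal E(h)}.$$
This proves the second claimed inequality. ∎
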